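# The Reach of Equal Treatment: A Trichotomy for Analytic Imitation Rules with Three or More Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a classifier that treats all groups alike remove a disparity that stems only from initial conditions? Raab and Liu showed that such disparities can persist when isolated groups choose between two strategies according to the replicator equation. We determine everything that group-independent policies can attain, in the limit, when there are at least three strategies. We allow any analytic, payoff-responsive imitation rule that consults a fixed number of peers, and any non-additive one-peer rule, however irregular. We assume that the classifier can move the payoffs freely near a tie.

For a continuum of groups with a density, exactly one of three cases occurs. Under the replicator equation, the distribution of groups can only be translated in log-odds. Under a second class of rules, which includes Fermi imitation, the attainable distributions are precisely those majorized by the initial one. Under the remaining rules, every distribution is attainable. An explicit sign condition separates the last two cases.

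In this setting, equal treatment can equalize qualification rates at any level and to any tolerance if and only if the dynamics are not the replicator equation. In the second class, this requires some strategy to vanish in the limit. If none does, the log-odds variance has an exact floor, and $M$ separately treated classes divide it by exactly $M^{2/(k-1)}$ for $k$ strategies. We also treat finitely many groups and, for one-peer rules, interventions that barely move population averages.

## 1 Introduction

People adapt to the decision rules that govern credit, hiring and admission. The fairness of a rule therefore depends on the population it will produce. A question that runs from the economics of statistical discrimination [2] to long-term fairness in machine learning [3–6] is whether equal treatment today can produce equal groups tomorrow. When it cannot, one would like to know how much unequal treatment is needed.

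Raab and Liu [1] isolated this question in a setting with no structural difference between groups. Agents imitate successful peers within their own community, and communities differ only in size and starting point. With two strategies and replicator dynamics, a retrained group-independent classifier preserves disparity whenever the system approaches an interior equilibrium. A small temporary subsidy has no lasting effect to first order, which led those authors to propose group-dependent feedback.

Their analysis leaves open how much of this persistence belongs to equal treatment and how much to the replicator equation. It also leaves open what the nonlinear response of the population makes possible. We answer both questions for populations with at least three strategies.

### 1.1 Our contributions

All results concern isolated, structurally identical groups with $k\ge3$ strategies. The classifier can induce any payoffs near some tie. The imitation rule is either analytic and responsive to payoffs, or a non-additive one-peer rule. These are Assumptions 1–3 below. Attainability always means attainability to arbitrary accuracy.

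Our first contribution is a classification (Theorem 3). For a distribution of groups with a density, we find the full set of distributions attainable by group-independent policies. Only three answers occur: the translates of the initial distribution and their limits, the distributions it majorizes, or all distributions. The main step is that every departure from the replicator equation, however small, lets the classifier implement arbitrary shears of log-odds space (Theorem 2).

Our second contribution concerns long-term fairness. Outside the replicator case, one sequence of group-independent policies brings all groups in a given compact set of interior states as close as desired to a prescribed qualification rate (Theorem 4). In the majorization case, the disparity is displaced rather than destroyed. There we determine exactly what is gained by treating $M$ classes of groups differently (Theorem 5).

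Our third contribution concerns the cost of intervening. For non-replicator one-peer rules, any attainable change that preserves the population average can be made while that average stays almost constant (Theorem 6). Finitely many distinct groups can be steered anywhere under any non-replicator rule. In the majorization case, however, $n$ random groups obey the continuum bound on a fixed target region for $o(\sqrt n)$ rounds (Theorem 7).

### 1.2 Related work

The closest work is [1], whose symmetric setting we retain. Coate and Loury [2] and Liu et al. [4] study agents who best-respond. Mouzannar et al. [3] and Zhang et al. [5] give conditions under which particular policies equalize binary qualification, and Yin et al. [6] learn policies for unknown dynamics. More recently, Somerstep et al. [7] use population response to reconcile fairness criteria, and Pokharel et al. [8] obtain disparities from randomness in selection. To our knowledge, no earlier work characterizes the distributions of groups that equal treatment can attain under imitation.

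The imitation rules we consider are standard [9–12]. Replicator flows with antisymmetric payoff matrices are known to preserve a volume [12, 13], and this gives the one-peer case of Proposition 1. Raju and Krishnaprasad [14] and Zhang, Du and Dong [15] study the controllability of replicator and related learning dynamics in finite dimensions. Here a single input must steer a continuum of populations.

Our proofs draw on geometric control. Enlarging a family of vector fields by sums, limits and conjugation is a classical technique [16], and ensembles of points are treated in [17]. Agrachev and Kazandjian [18] combine translations, averaging and Fourier modes to generate volume-preserving maps, mainly on tori of dimension two or three. Lemma 3 uses the same idea. Our fields, however, need not preserve volume, cannot in general be run backwards, and act on a noncompact space of any dimension $d\ge2$.

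Approximation by rearranging cubes or composing shears appears in [19, 20], and orbits of densities under Hamiltonian flows are characterized in [21]. The link between rearrangement and majorization is classical [22]. Corollary 5.1 parallels Gardner's bound on the energy available from a plasma [23], and the upper bound in Theorem 5 parallels the information limits on control of Touchette and Lloyd [24].

## 2 Formulation

*Proofs are collected in Appendix B.*

Each agent follows a **strategy** $Y\in\{1,\dots,k\}$, where $k\ge3$ throughout. A nonempty proper subset $\mathcal Q$ of the strategies counts as **qualified**. As a running example, a lender serves many separate towns. An applicant may build real repayment capacity, make cosmetic improvements to a credit file, or do nothing. Only the first strategy is qualified.

A group's **profile** $p$ lists its strategy shares. It lies in the closed simplex $\Delta$, whose interior is $\Delta^\circ$. The group's **qualification rate** is $s(p)=\sum_{i\in\mathcal Q}p_i$. A **society** is a probability measure $\rho$ on $\Delta$, representing the population-weighted distribution of profiles. It is **diffuse** if it has a density on $\Delta^\circ$.

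**Assumption 1.** Agents imitate only within their own group. The feature density $q_i$ of strategy $i$, and its reward $U_{i\hat y}$ under decision $\hat y\in\{0,1\}$, do not depend on group or time.

A **policy** $\pi$ assigns an acceptance probability to each feature value and does not observe the group. It therefore satisfies equalized odds with respect to the label $Y$. In every group, strategy $i$ earns the **payoff**

$$W_i(\pi)=U_{i0}+(U_{i1}-U_{i0})\int \pi\,q_i .$$

We call these payoff vectors **feasible**, and fix a bounded open interval $J$ containing all the rewards.

**Assumption 2.** There is a nonempty open interval $I\subset J$ such that every $W\in I^k$ is feasible.

In our example, the lender can make all strategies equally attractive and can tilt that balance slightly in any direction. This holds if the $q_i$ are linearly independent and $U_{i\hat y}=\hat y-c_i$ with sufficiently similar costs $c_i$. Indeed, perturbations of $\pi\equiv\frac12$ then move the $k$ acceptance rates independently.

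### 2.1 Imitation dynamics

A revising agent meets $m\ge1$ random peers. She keeps her strategy or copies one of theirs, with probabilities that depend on the $m+1$ payoffs. Let $\psi(a;w_1,\dots,w_m)$ be the net rate at which an agent with payoff $a$ gains followers in meetings with agents earning $w_1,\dots,w_m$. One participant's gain is another's loss, which motivates the following definition.

**Definition 1.** An **imitation rule** is a bounded function $\psi:J^{m+1}\to\mathbb R$, symmetric in its last $m$ arguments, such that $\sum_{l=0}^m\psi\big(w_l;(w_j)_{j\ne l}\big)=0$. Each group evolves by

$$\dot p_i=p_i\sum_{j_1,\dots,j_m}\psi(W_i;W_{j_1},\dots,W_{j_m})\,p_{j_1}\cdots p_{j_m}.\tag{1}$$

It is a **replicator rule** if there is a function $f$ such that, for all $W\in J^k$, equation (1) reads

$$\dot p_i=p_i\Big(f(W_i)-\sum_jp_jf(W_j)\Big).$$

For $f=\log$, one unit of time gives the discrete update of [1], extended to $k$ strategies.

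**Assumption 3.** At least one of the following holds.

- **(a)** The rule is real-analytic and responsive: $\partial_a\psi(a;b,\dots,b)\big|_{a=b}\ne0$ for some $b\in I$.
- **(b)** The rule has $m=1$ and is non-additive on $I$: $\psi(a;b)+\psi(b;c)+\psi(c;a)\neq0$ for some $a,b,c\in I$.

### 2.2 Time-dependence

A **schedule** is a finite sequence of policies, each held for a finite time. It induces a homeomorphism $\Phi$ of $\Delta$, the same for every group, and carries $\rho$ to the image measure $\Phi_\#\rho$. The dynamics are deterministic, so schedules include all policies obtained by retraining, or by any other feedback, at finitely many times.

**Definition 2.** The **attainable set** $\mathcal A(\rho)$ is the weak closure of the societies $\Phi_\#\rho$ produced by schedules.

Equal payoffs make every profile stationary. The outcome of a schedule can therefore be held indefinitely.

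## 3 Dynamics

Put $d=k-1$. The **log-odds** $y_i=\log(p_i/p_k)$, $1\le i\le d$, identify $\Delta^\circ$ with $\mathbb R^d$. Volume will mean Lebesgue measure $\lambda$ in these coordinates.

### 3.1 Volume

Define the **repetition premium**

$$R(W,p)=m\sum_{j_1,\dots,j_m}\psi(W_{j_1};W_{j_1},W_{j_2},\dots,W_{j_m})\,p_{j_1}\cdots p_{j_m}.$$

Up to the factor $m$, it is an agent's mean net gain when a designated other participant shares her strategy.

**Proposition 1.** *In log-odds coordinates, the divergence of (1) is $R(W,p)$. It vanishes at the vertices of $\Delta$. It vanishes identically for replicator rules and for all rules with $m=1$.*

**Definition 3.** A rule is **compressing** if $R(W,p)<0$ for some feasible $W$ and some $p$. It is **conservative** if it is neither compressing nor a replicator rule.

A conservative rule may expand volume but can never shrink it.

**Definition 4.** The **concentration** of a society $\nu$ is

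$$\Lambda_\nu(t)=\sup\{\nu(B):B\subset\Delta^\circ\text{ Borel},\ \lambda(B)\le t\},\qquad t\ge0 .$$

We say that $\rho$ **majorizes** $\nu$ if $\Lambda_\nu\le\Lambda_\rho$.

Mass on the boundary of $\Delta$ does not contribute to concentration. For diffuse $\rho$, $\Lambda_\rho(t)$ is the integral over $[0,t]$ of the decreasing rearrangement of its log-odds density. It is continuous and concave, and rises from $0$ towards $1$.

### 3.2 Attainable societies

A replicator rule moves all groups by the same vector in log-odds. Every other rule permits far more.

**Theorem 2.** *Under Assumptions 1–3, suppose $\psi$ is not a replicator rule. For every $i\le d$ and every continuous $f:\mathbb R^{d-1}\to\mathbb R$, the shear*

$$y_i\mapsto y_i+f\big((y_j)_{j\ne i}\big),\qquad y_j\mapsto y_j\quad(j\ne i),$$

*is a locally uniform limit of schedule maps.*

In our example, the typical mechanism is as follows. The lender first makes one strategy rare everywhere. That strategy then has almost no influence on the others, but its own growth depends on the local mixture of its competitors. Identical payoffs thus have different effects in different towns. The proof assembles these effects into an arbitrary function.

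Our main result describes all attainable societies.

**Theorem 3 (Trichotomy).** *Under Assumptions 1–3, let $\rho$ be diffuse. Exactly one of the following holds.*

1. *The rule is a replicator rule, and $\mathcal A(\rho)$ is the weak closure of the log-odds translates of $\rho$.*
2. *The rule is conservative, and $\mathcal A(\rho)=\{\nu:\Lambda_\nu\le\Lambda_\rho\}$.*
3. *The rule is compressing, and $\mathcal A(\rho)$ contains every society.*

Within a class, the attainable set does not depend on the rule, the features or the rewards.

**Corollary 3.1.** *Under Assumptions 1 and 2, and for any $\beta>0$, the following rules satisfy Assumption 3 and belong to the classes shown.*

| Rule | $\psi$ | Class |
|---|---|---|
| Proportional imitation [10] | $a-w$ | replicator |
| Fermi imitation [11] | $\tanh\big(\beta(a-w)/2\big)$ | conservative |
| Imitate if better | $\operatorname{sgn}(a-w)$ | conservative |
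| Logit choice among oneself and two peers | $\dfrac{3e^{\beta a}}{e^{\beta a}+e^{\beta w_1}+e^{\beta w_2}}-1$ | compressing |

For nearly equal payoffs, the three smooth rules give the same dynamics to first order, up to the time scale. Linearizing at an equilibrium cannot distinguish them, yet they lie in three different classes. The third strategy also matters: with only two, every one-peer rule gives the translation $\dot y=\psi(W_1;W_2)$.

## 4 Interventions

We begin with long-term fairness in the sense of [1], namely equality of qualification rates.

**Theorem 4.** *Under Assumptions 1–3, the following are equivalent.*

1. *The rule is not a replicator rule.*
2. *For every compact $K\subset\Delta^\circ$, every $s^*\in(0,1)$ and every $\varepsilon>0$, some schedule satisfies $|s(\Phi(p))-s^*|<\varepsilon$ for all $p\in K$.*

This schedule depends on the model and on $K$. It needs neither group labels nor the distribution of groups within $K$.

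**Group-dependent policies.** Suppose the lender may divide the groups into $M$ classes and give each class its own schedule. Let $\mathcal A_M(\rho)$ be the weak closure of the societies $\sum_{l=1}^M(\Phi_l)_\#\rho_l$, where the $\rho_l$ are nonnegative measures with sum $\rho$. Thus $M$ counts distinct treatment histories, and $\mathcal A_1=\mathcal A$.

**Theorem 5.** *Under Assumptions 1–3, for a conservative rule and diffuse $\rho$,*

$$\mathcal A_M(\rho)=\{\nu:\ \Lambda_\nu(t)\le\Lambda_\rho(Mt)\text{ for all }t\ge0\}.$$

Each well-chosen bit of group information therefore halves the volume into which a given share of society can be gathered.

**Corollary 5.1.** *In the setting of Theorem 5, let $\rho^\star$ be the symmetric decreasing rearrangement of the log-odds density of $\rho$.*

1. *Among societies in $\mathcal A_M(\rho)$ carried by $\Delta^\circ$, the least log-odds variance $\inf_c\int|y-c|_2^2\,d\nu$ is*
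$$M^{-2/d}\int|y|_2^2\,\rho^\star(y)\,dy>0.$$
*For Gaussian log-odds with covariance $\Sigma$, it equals $d\,(\det\Sigma)^{1/d}M^{-2/d}$.*
2. *A society in which all groups have the same qualification rate belongs to $\mathcal A_M(\rho)$ if and only if it is carried by $\partial\Delta$.*

Under Fermi imitation, then, the lender equalizes qualification by moving the disparity into the relative frequencies of vanishing strategies. No finite number of classes avoids this.

**Small interventions.** The construction behind Theorem 2 makes large excursions. For one-peer rules they can be avoided. Give $\Delta$ the supremum metric, and measure distances between societies in the associated Kantorovich metric.

**Theorem 6.** *Under Assumptions 1–3, let $m=1$ and suppose $\psi$ is not a replicator rule. Let $\rho$ be carried by $\Delta^\circ$, and let $\nu\in\mathcal A(\rho)$ have the same mean profile $\bar p$ as $\rho$. For every $\varepsilon\in(0,1)$, some schedule ends within $\varepsilon$ of $\nu$ and keeps the mean profile within $\varepsilon$ of $\bar p$ at all times.*

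*Suppose also that $\psi$ is non-additive on every open subinterval of $J$, and that a policy $\pi^*$ gives all strategies equal payoffs. Then every policy in the schedule may be taken of the form $(1-\varepsilon)\pi^*+\varepsilon\pi$.*

The additional condition on $\psi$ holds for Fermi imitation and for imitate-if-better. Suppose $\pi^*$ is also Bayes-optimal at $\bar p$, as at the interior equilibria of [1]. The lender's expected utility is affine in the policy and in the mean profile. The schedule is therefore within $O(\varepsilon)$ of Bayes-optimal at every moment. Arbitrarily small group-independent perturbations, applied for long enough, can thus have large and permanent effects.

**Finitely many groups.** A finite set has no volume, so for finitely many groups the obstruction becomes a matter of time. A **round** holds one policy for at most one unit of time.

**Theorem 7.** *Let Assumptions 1–3 hold.*

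1. *If $\psi$ is not a replicator rule, one schedule can bring any $n$ distinct interior profiles arbitrarily close to any $n$ respective targets in $\Delta$.*
2. *Let $\psi$ be conservative, and draw $n$ profiles independently from a diffuse $\rho$. Fix an integer $T\ge1$, numbers $\delta,\eta\in(0,1)$, and a Borel set $B\subset\Delta^\circ$ with log-odds $\delta$-neighborhood $B^\delta$. With probability at least $1-\eta$, no schedule of at most $T$ rounds places in $B$ a fraction of the groups exceeding*
$$\Lambda_\rho\big(\lambda(B^\delta)\big)+C\sqrt{\frac{T^2+T\log(1/\delta)+\log(1/\eta)}{n}} .$$
*The schedule may depend on the sample. The constant $C$ depends only on $k$, $m$ and $\sup|\psi|$.*

## 5 Discussion and limitations

Under our assumptions, the replicator equation is the only case in which qualification gaps resist every group-independent attempt to close them at an interior rate. A different kind of persistence holds for all conservative rules: disparity can be reshaped, but a diffuse society cannot become more concentrated in log-odds. Theorem 3 shows that there is no further constraint. Logit imitation with a second peer removes this one as well.

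The same freedom can do harm. By Theorems 6 and 7, under Fermi imitation a classifier can approximately exchange the profiles of two equally large groups. It does so while treating them identically and holding population averages nearly constant. An audit of those two properties would not detect the change.

The results have clear limits. We retain strict isolation and do not address the conjecture of [1] on weak exchange between groups. Agents compare expected payoffs, and groups are infinite. The classifier knows the imitation rule, and Assumption 2 may require randomized policies that are not thresholds. Equalized odds holds conditionally on strategy, which need not imply it conditionally on binary qualification. We give no upper bound on the length of a schedule, and we do not claim that myopic retraining will find one. Two-strategy rules with several peers, and non-analytic rules with several peers, lie outside the classification.

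## References

[1] R. Raab and Y. Liu. Unintended selection: Persistent qualification rate disparities and interventions. *NeurIPS*, 2021. arXiv:2111.01201.

[2] S. Coate and G. Loury. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review* 83, 1993.

[3] H. Mouzannar, M. Ohannessian and N. Srebro. From fair decision making to social equality. *FAT\**, 2019.

[4] L. T. Liu, A. Wilson, N. Haghtalab, A. T. Kalai, C. Borgs and J. Chayes. The disparate equilibria of algorithmic decision making when individuals invest rationally. *FAT\**, 2020.

[5] X. Zhang, R. Tu, Y. Liu, M. Liu, H. Kjellström, K. Zhang and C. Zhang. How do fair decisions fare in long-term qualification? *NeurIPS*, 2020.

[6] T. Yin, R. Raab, M. Liu and Y. Liu. Long-term fairness with unknown dynamics. *NeurIPS*, 2023.

[7] S. Somerstep, Y. Ritov and Y. Sun. Algorithmic fairness in performative policy learning: Escaping the impossibility of group fairness. arXiv:2405.20447, 2024.

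[8] G. Pokharel, D. Sen, S. Das and J. Ziani. Fixed points and stochastic meritocracies: A long-term perspective. arXiv:2510.07478, 2025.

[9] J. Björnerstedt and J. Weibull. Nash equilibrium and evolution by imitation. IUI Working Paper, 1994.

[10] K. Schlag. Why imitate, and if so, how? *Journal of Economic Theory* 78, 1998.

[11] G. Szabó and C. Tőke. Evolutionary prisoner's dilemma game on a square lattice. *Physical Review E* 58, 1998.

[12] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[13] E. Akin and V. Losert. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology* 20, 1984.

[14] V. Raju and P. S. Krishnaprasad. Lie algebra structure of fitness and replicator control. arXiv:2005.09792, 2020.

[15] H. Zhang, S. Du and R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.

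[16] V. Jurdjevic. *Geometric Control Theory*. Cambridge University Press, 1997.

[17] A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905, 2019.

[18] A. Agrachev and B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939, 2026.

[19] Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and PDE* 16, 2003.

[20] A. Zhu, P. Jin and Y. Tang. Approximation capabilities of measure-preserving neural networks. arXiv:2106.10911, 2021.

[21] B. Kazandjian, E. Pozzoli and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960, 2025.

[22] J. V. Ryff. Orbits of $L^1$-functions under doubly stochastic transformations. *Transactions of the AMS* 117, 1965.

[23] C. S. Gardner. Bound on the energy available from a plasma. *Physics of Fluids* 6, 1963.

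[24] H. Touchette and S. Lloyd. Information-theoretic limits of control. *Physical Review Letters* 84, 2000.

[25] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $E$ | $\mathbb R^k/\mathbb R\mathbf 1$, with coordinates $y_i=z_i-z_k$ |
| $e_i$ | The image in $E$ of the $i$th basis vector |
| $\sigma(z)$ | The profile $\big(e^{z_i}/\sum_je^{z_j}\big)_i$, which identifies $E$ with $\Delta^\circ$ |
| $E_S,\ \Delta_S,\ z_S,\ \sigma_S$ | The same objects for a subset $S$ of the strategies |
| $F_W$ | The vector field of (1) on $E$ |
| $e^{tV}$ | The flow of a vector field $V$ |
| $v\otimes\xi$ | The linear map $z\mapsto\xi(z)v$ |
| $\mathcal S$ | The locally uniform closure of the schedule maps with payoffs in $I^k$ |
| $\mathcal C$ | The globally Lipschitz fields $V$ with $e^{tV}\in\mathcal S$ for all $t\ge0$ |

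## Appendix B. Proofs

For a payoff list $w$ and a probability vector $p$ of the same length, write

$$g(a;w,p)=\sum_{j_1,\dots,j_m}\psi(a;w_{j_1},\dots,w_{j_m})\,p_{j_1}\cdots p_{j_m}.$$

Then $F_W(z)=\sum_ig(W_i;W,\sigma(z))\,e_i$. This field and its derivatives are bounded. Adding the same function to all $k$ components does not change a field on $E$. Definition 1 gives

$$\psi(b;b,\dots,b)=0,\qquad\sum_ip_i\,g(W_i;W,p)=0.\tag{2}$$

### Proof of Proposition 1

Put $g_i(p)=g(W_i;W,p)$, which is homogeneous of degree $m$. The field $(g_i\circ\sigma)_i$ on $\mathbb R^k$ is constant along $\mathbf 1$, so its divergence equals that of $F_W$. Since $\partial p_j/\partial z_i=p_j(\delta_{ij}-p_i)$, Euler's identity gives

$$\operatorname{div}F_W=\sum_ip_i\frac{\partial g_i}{\partial p_i}-m\sum_ip_ig_i .$$

The second sum vanishes by (2). The first equals $R$ by the symmetry of $\psi$.

At a vertex, or when $m=1$, only values $\psi(b;b,\dots,b)=0$ enter $R$. For a replicator rule, $F_W$ is constant. ∎

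### Lemmas for Theorem 2

The set $\mathcal S$ is closed under composition, and $F_W\in\mathcal C$ for all $W\in I^k$.

**Lemma 1.** *The set $\mathcal C$ is a convex cone and contains every Lipschitz locally uniform limit of its members. It is invariant under permutations of the strategies, and under conjugation by affine bijections $T$ with $T,T^{-1}\in\mathcal S$. It contains all constant fields, and hence all translates of its members.*

*Proof.* Positive multiples only rescale time. Sums follow from the locally uniform splitting formula

$$(e^{tV/N}\circ e^{tV'/N})^N\to e^{t(V+V')}.$$

Limits follow from Grönwall's inequality, using the Lipschitz constant of the limiting field. Conjugating a field conjugates its flow, and the family $\{F_W:W\in I^k\}$ is invariant under permutations.

Under Assumption 3(a), let $c\ne0$ be the derivative specified there. For $u\in\mathbb R^k$,

$$g(b+\delta u_i;\,b\mathbf 1+\delta u,\,p)=\delta\big(cu_i+c'\langle u,p\rangle\big)+O(\delta^2)$$

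for some constant $c'$. The term in $c'$ is the same for all $i$. Hence $\delta^{-1}F_{b\mathbf 1+\delta u}\to cu$ as $\delta\downarrow0$, and $u$ is arbitrary.

Under Assumption 3(b), some $a,b\in I$ have $\psi(a;b)\ne0$. Give strategy $i$ payoff $a$ and all others payoff $b$. Then $F_W=\psi(a;b)e_i$, and exchanging $a$ and $b$ reverses the sign. ∎

The next lemma extracts a useful field from any non-replicator rule.

**Lemma 2.** *If $\psi$ is not a replicator rule, at least one of the following holds.*

- **(A)** *There are $S\subset\{2,\dots,k\}$ with $|S|\ge2$ and a nonconstant polynomial $f$ on $\Delta_S$ such that $f(\sigma_S(z_S))\,e_1\in\mathcal C$. If $|S|\ge3$, then $f$ vanishes on $\partial\Delta_S$.*
- **(B)** *There is a nonzero polynomial map $G:\Delta\to E$ that vanishes on $\partial\Delta$ and satisfies $G\circ\sigma\in\mathcal C$.*

*Proof.* Translating $F_W$ by $L\sum_{j\in S}e_j$ and letting $L\to\infty$ gives

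$$\sum_ig\big(W_i;W_S,\sigma_S(z_S)\big)e_i\in\mathcal C\qquad(W\in I^k).\tag{3}$$

*Assumption 3(b).* Let $\gamma\ne0$ be the cyclic sum in that assumption. Put $W=(a,b,c,\dots,c)$ and $u_i=\psi(W_i;c)$. The difference $\psi(W_i;W_j)-(u_i-u_j)$ equals $\gamma$ at $(i,j)=(1,2)$, equals $-\gamma$ at $(2,1)$, and otherwise vanishes. Therefore

$$F_W=u+\gamma\,(p_2e_1-p_1e_2).\tag{4}$$

Applying (3) with $S=\{2,3\}$ and subtracting $u$ gives (A).

*Assumption 3(a).* We first show that some $F_W$ with $W\in I^k$ is nonconstant. Otherwise, by analyticity, $F_W$ is constant for every $W\in J^k$. Evaluating at vertex $j$ shows that its $i$th and $j$th components differ by $\chi(W_i,W_j)$, where $\chi(a,b)=\psi(a;b,\dots,b)$. Since $k\ge3$, it follows that $\chi(a,b)=\chi(a,c)-\chi(b,c)$ for all $a,b,c\in J$. By (2), the rule is then a replicator rule with fitness $\chi(\cdot,c)$, a contradiction.

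Call an integer $r\ge1$ *flat* if $g(a;w,p)-g(a';w,p)$ is independent of $p$ for all $a,a'\in I$ and $w\in I^r$. Trivially, $1$ is flat. If $r\ge3$ and $r-1$ is flat, these differences are constant on each facet of the simplex on $r$ strategies. Any two facets meet, so the differences are constant on the whole boundary.

If $k-1$ is flat, every $F_W$ with $W\in I^k$ is therefore constant on $\partial\Delta$ as a polynomial in $p$. Take a nonconstant one and subtract its boundary value. This gives (B).

Otherwise, let $r\in\{2,\dots,k-1\}$ be the least integer that is not flat. For $w\in I^r$, let $D(a,w)$ be the polynomial

$$p\mapsto g(a;w,p)-g(w_1;w,p)$$

minus its value at the first vertex. The map $D$ is analytic, takes values in a finite-dimensional space, and is not identically zero. If $r\ge3$, each $D(a,w)$ vanishes on the boundary of the simplex.

Choose $w$ with $D(\cdot,w)\not\equiv0$. Put $b=w_1$ and $w(\delta)=(1-\delta)b\mathbf 1+\delta w$. By analyticity along $0\le\delta\le1$, there is a least $\ell$ for which the Taylor coefficient $D_\ell(a)$ of $\delta^\ell$ in $D(a,w(\delta))$ is not identically zero in $a$. Taylor's theorem gives

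$$\delta^{-\ell}D(a,w(\delta))\longrightarrow D_\ell(a)\qquad(\delta\downarrow0),$$

locally uniformly in $a$. Since $w_1(\delta)=b$, we have $D(b,w(\delta))=0$ and hence $D_\ell(b)=0$.

Choose $a$ with $f:=D_\ell(a)\ne0$. This polynomial vanishes at the first vertex, so it is nonconstant. If $r\ge3$, it vanishes on the boundary.

Take $S=\{2,\dots,r+1\}$ and $W(\delta)=(a,w(\delta),b,\dots,b)$. In (3), subtract $g(b;w(\delta),\sigma_S(z_S))$ from every component, subtract a constant field, and divide by $\delta^\ell$. We obtain

$$\sum_i\delta^{-\ell}D\big(W_i(\delta),w(\delta)\big)\big(\sigma_S(z_S)\big)\,e_i\in\mathcal C .$$

For $i\ge2$ we have $W_i(\delta)\to b$, so the $i$th term tends uniformly to zero. The first term tends to $f(\sigma_S(z_S))e_1$. This gives (A). ∎

For a linear form $\xi$ on $E$, define

$$L(\xi)=\big\{v\in E\otimes\mathbb C:\ \operatorname{Re}\big(c\,v\,e^{\mathrm i\xi(z)}\big)\in\mathcal C\text{ for all }c\in\mathbb C\big\}.$$

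By Lemma 1, $L(\xi)$ is a complex subspace and the set $\{(\xi,v):v\in L(\xi)\}$ is closed. Also,

$$TL(\xi)=L(\xi\circ T^{-1})\tag{5}$$

whenever $T$ is a permutation of the strategies or a linear map with $T,T^{-1}\in\mathcal S$.

**Lemma 3.** *Let $|S|\ge2$, and let $G:E_S\to E$ be continuous, exponentially decaying and not identically zero. Suppose the field $z\mapsto G(z_S)$ lies in $\mathcal C$. Then, for every linear form $\xi$ on $E_S$, viewed as a form on $E$, the space $L(\xi)$ contains a nonzero vector in the complex span of the values of $G$.*

*Proof.* Let $\hat G(\xi)=\int G(b)e^{-\mathrm i\xi(b)}\,db$. For every real $\theta$,

$$\int\big(1+\cos(\xi(b)+\theta)\big)\,G(z_S-b)\,db=\hat G(0)+\operatorname{Re}\big(e^{\mathrm i\theta}\hat G(\xi)e^{\mathrm i\xi(z)}\big).$$

The left side is a locally uniform limit of nonnegative combinations of translates of $G$, so it lies in $\mathcal C$. Subtracting the constant $\hat G(0)$ gives $\hat G(\xi)\in L(\xi)$.

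Exponential decay makes $\hat G$ real-analytic. It is not identically zero, so it is nonzero on a dense set. Approach any given $\xi$ through this set and take a convergent subsequence of $\hat G/|\hat G|$. ∎

**Lemma 4.** *If $\psi$ is not a replicator rule, then $SL(E)\subset\mathcal S$, and some $L(\xi)$ with $\xi\ne0$ contains a nonzero real vector.*

*Proof.* The linear maps $T$ with $T,T^{-1}\in\mathcal S$ form a closed subgroup $H$ of $GL(E)$. Let $\mathfrak h$ be its Lie algebra. Suppose a real vector $v$ lies in $L(t\xi)$ along a sequence $t\downarrow0$. The fields $\pm v\sin(t\xi(z))/t$ converge to $\pm\xi(z)v$, so

$$v\otimes\xi\in\mathfrak h.\tag{6}$$

A polynomial that vanishes on $\partial\Delta_S$ is $O(\min_{j\in S}p_j)$. Its composition with $\sigma_S$ therefore decays exponentially on $E_S$. We now treat the two cases of Lemma 2.

*Case (A).* If $|S|\ge3$, Lemma 3 applies directly. If $S=\{j,l\}$, write $f(\sigma_S(z_S))=h(u)$ with $u=z_j-z_l$. The function $h$ is nonconstant and approaches its limits at $\pm\infty$ exponentially fast. A translation and the transposition of $j$ and $l$ show that

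$$\big(h(u+c)+h(-u)-h(+\infty)-h(-\infty)\big)\,e_1\in\mathcal C$$

for every $c$. This field decays exponentially in $u$. It is nonzero for some $c$, because $h$ is nonconstant. So Lemma 3 applies here too.

In both situations, $e_1\in L(t(z_j-z_l))$ for distinct $j,l\in S$ and all $t$. By (6) and permutation invariance, $\mathfrak h$ contains $e_i\otimes y_j$ for all distinct $i,j\le d$. These off-diagonal matrix units generate $\mathfrak{sl}(E)$.

*Case (B).* Put $\alpha_i(z)=z_i-\frac1k\sum_jz_j$. By Lemma 3, $L(t\alpha_1)$ contains some $v\ne0$. By (5), this space is invariant under permutations that fix strategy $1$.

If $v_2=\dots=v_k$, then $v$ is a multiple of $e_1$. Otherwise $v_j\ne v_l$ for some $j,l\ge2$. Subtracting from $v$ its image under their transposition gives a nonzero multiple of $e_j-e_l$. The permutations of this vector that fix $1$ span $\ker\alpha_1$. Hence $L(t\alpha_1)$ contains $e_1$ or all of $\ker\alpha_1$. One of these alternatives holds along a sequence $t\downarrow0$.

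In the second alternative, $\mathfrak h$ contains $v\otimes\alpha_i$ for every $i$ and every $v\in\ker\alpha_i$. In the coordinates $\alpha_1,\dots,\alpha_d$, these include all off-diagonal matrix units.

In the first alternative, $\mathfrak h$ contains each $P_i=e_i\otimes\alpha_i$. Identify $E$ with the Euclidean space $\mathbf 1^\perp$, so that $P_i$ is a multiple of an orthogonal projection of rank one. For $i\ne j$,

$$[P_i,P_j]=-\tfrac1k\,(e_i\otimes\alpha_j-e_j\otimes\alpha_i).$$

These brackets span the antisymmetric maps, so $SO(E)\subset H$. The conjugates of $P_1$ under $SO(E)$ span the symmetric maps. Thus $\mathfrak h=\mathfrak{gl}(E)$.

In every case $\mathfrak h\supset\mathfrak{sl}(E)$, and we have exhibited the required real vector. Since $SL(E)$ is connected, it lies in $H$. ∎

### Proof of Theorem 2

Take $\xi\ne0$ and a nonzero real $v\in L(\xi)$ from Lemma 4. If $\xi(v)\ne0$, choose a nonzero $v'\in\ker\xi$, which exists because $d\ge2$. The map $T=\mathrm{id}+v'\otimes\xi$ lies in $SL(E)$ and preserves $\xi$. By (5), $Tv-v=\xi(v)v'$ belongs to $L(\xi)$. We may therefore assume $\xi(v)=0$.

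The group $SL(E)$ acts transitively on pairs consisting of a nonzero form and a line in its kernel. So (5) gives $\ker\xi\subset L(\xi)$ for every $\xi\neq0$.

Consequently $f\,e_i\in\mathcal C$ for every real trigonometric polynomial $f$, with arbitrary frequencies, in the variables $y_j$, $j\ne i$. The time-one map of this field is the shear by $f$. By the Stone–Weierstrass theorem, such polynomials approximate every continuous $f$ locally uniformly. ∎

### Lemmas for Theorems 3 and 5

**Lemma 5.** *Suppose $\psi$ is not a replicator rule.*

1. *Any list of $n$ distinct points of $E$ is carried to any other such list by an element of $\mathcal S$.*
2. *Take two lists of $n$ distinct cubes from one grid in the coordinates $y$. Shrink every cube about its center by the same factor less than one. Some element of $\mathcal S$ translates each shrunken cube of the first list onto the corresponding one of the second.*

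*Proof.* Write $y=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ and proceed in three steps.

- Add to $u$ a function of $v$ so that the $n$ values of $u$ become distinct. This is possible because points with equal $v$ already have distinct $u$.
- Add to $v$ a function of $u$ so that the $j$th point has $v=(j,0,\dots,0)$.
- Add to $u$ a function of $v$ so that every point has $u=0$.

Each list is thereby carried to the same standard list. Inverses of shears are shears, so Theorem 2 gives part 1.

For part 2, normalize the coordinates so that the centers form $\mathbb Z^d$, and use integer displacements in the three steps. Only finitely many values of each function are prescribed. Extend it continuously so that it is constant on the shrunken cube around each prescribed argument. Every step then translates the listed shrunken cubes. ∎

**Lemma 6.** *If $\psi$ is not a replicator rule, $\rho$ is diffuse, and $\Lambda_\nu(t)\le\Lambda_\rho(Mt)$ for all $t$, then $\nu\in\mathcal A_M(\rho)$.*

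*Proof.* We use the Kantorovich distance, which metrizes weak convergence on $\Delta$. In supremum norms, $\Delta$ has diameter one and the map $y\mapsto p$ is $\frac12$-Lipschitz.

Fix a grid of side $h<1$ and write $c(Q)$ for the center of a cube $Q$. Let $\rho_h$ be obtained by averaging the density of $\rho$ over each cube. Then $\eta:=\|\rho-\rho_h\|_{L^1}\to0$ as $h\to0$.

An *assignment* is a map $\iota$ from cubes to cubes that is at most $M$-to-one. Put

$$\kappa_\iota=\sum_Q\rho(Q)\,\delta_{c(\iota Q)},$$

and let $\mathcal K$ be the convex hull of these measures.

*Step 1: every member of $\mathcal K$ is within $h+\eta$ of $\mathcal A_M(\rho)$.* It suffices to treat equally weighted averages over $N^d$ assignments $\iota_1,\dots,\iota_{N^d}$, with repetition allowed, since these are dense in $\mathcal K$.

Divide every cube into $N^d$ numbered subcubes. Let $\Psi$ translate subcube $l$ of $Q$ onto subcube $l$ of $\iota_lQ$. Then $\Psi_\#\rho_h$ is within $h$ of the given average, so $\Psi_\#\rho$ is within $h+\eta$.

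The map $\Psi$ is at most $M$-to-one on subcubes. We can therefore divide the subcubes into $M$ classes, on each of which it is injective. Finitely many slightly shrunken subcubes carry all but an arbitrarily small part of $\rho$. Applying Lemma 5 within each class gives $\Psi_\#\rho\in\mathcal A_M(\rho)$.

*Step 2: $\nu$ is within $3h+\eta$ of $\mathcal K$.* For a continuous bi-affine function on two convex sets, one of them compact, infimum and supremum may be exchanged [25]. The $1$-Lipschitz functions on $\Delta$ that vanish at a fixed point form a compact convex set. It thus suffices to find, for each $1$-Lipschitz $\varphi$, an assignment with

$$\int\varphi\,d\nu\le\int\varphi\,d\kappa_\iota+3h+\eta.\tag{7}$$

Add a constant so that $\max_{\partial\Delta}\varphi=0$. Then $\varphi\le1$. The set $\{\varphi\ge h\}$ is compact in $\Delta^\circ$, so only finitely many cubes have $\varphi(c(Q))>h$. List them in decreasing order of this value. Assign the $M$ cubes of largest $\rho$-mass to the first, the next $M$ to the second, and so on.

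Assign the remaining cubes injectively to cubes with $|\varphi(c(Q))|\le h$. There are infinitely many of these, as one sees by following interior points that converge to a maximizer of $\varphi$ on $\partial\Delta$.

For $u\ge h$, let $n(u)$ count the cubes with $\varphi(c(Q))>u$. They cover $\{\varphi>u+h\}$, so

$$\nu(\varphi>u+h)\le\Lambda_\rho\big(Mn(u)h^d\big)\le\Lambda_{\rho_h}\big(Mn(u)h^d\big)+\eta=\kappa_\iota(\varphi>u)+\eta .$$

Since $\varphi\ge-h$ holds $\kappa_\iota$-almost everywhere,

$$\int\varphi\,d\nu\le2h+\int_h^1\nu(\varphi>u+h)\,du\le2h+\eta+\int\varphi^+\,d\kappa_\iota\le3h+\eta+\int\varphi\,d\kappa_\iota .$$

This proves (7).

The two steps place $\nu$ within $4h+2\eta$ of the closed set $\mathcal A_M(\rho)$. Let $h\to0$. ∎

### Proof of Theorem 5

Lemma 6 gives one inclusion. For the other, Proposition 1 and Liouville's formula show that every schedule map has Jacobian at least one. Hence $\lambda(\Phi^{-1}B)\le\lambda(B)$ for $B\subset\Delta^\circ$, and

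$$\sum_l\rho_l(\Phi_l^{-1}B)\le\rho\Big(\bigcup_l\Phi_l^{-1}B\Big)\le\Lambda_\rho\big(M\lambda(B)\big).$$

For open $B$, this bound passes to weak limits. Outer regularity of $\lambda$ and continuity of $\Lambda_\rho$ extend it to all Borel $B\subset\Delta^\circ$. ∎

### Proof of Theorem 3

The three classes are exhaustive by definition and disjoint by Proposition 1.

For a replicator rule, every schedule map is a translation. By Lemma 1, every translation lies in $\mathcal S$. This proves case 1. Case 2 is Theorem 5 with $M=1$.

Now let the rule be compressing. By continuity, $R(W,p)<0$ for some feasible $W$ and some interior $p$. Let $\Phi=e^{\tau F_W}$ for a small $\tau>0$. There is $\theta\in(0,1)$ such that the Jacobian of $\Phi$ is at most $1-\theta$ on some open ball $B_0$, of volume $b_0$.

The Jacobian equals $\exp\int_0^\tau R(W,p(t))\,dt$. It extends continuously to $\Delta$ and equals one at a vertex $o$. Every neighborhood of $o$ has infinite volume. For each $v>0$, we can therefore find an open set $A$ with

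$$\lambda(A)=v,\qquad\lambda(\Phi A)\le v-\tfrac\theta2\min(v,b_0).\tag{8}$$

To do so, place volume $\min(v,b_0)$ in $B_0$ and the rest sufficiently close to $o$.

Fix $\mu\in(0,1)$. Let $v_\mu$ be the infimum of those $v$ for which some schedule image $\rho'$ of $\rho$ has $\Lambda_{\rho'}(v)>\mu$. It is finite, and all schedule images are diffuse.

Take $v>v_\mu$ and such a $\rho'$, and put $\mu'=\Lambda_{\rho'}(v)>\mu$. Concavity gives

$$\Lambda_{\rho'}(t)\ge\mu'\min(t/v,1).\tag{9}$$

Thus $\rho'$ majorizes the society that spreads mass $\mu'$ uniformly over $A$ and puts the rest at $o$. By Lemma 6, and because $A$ is open, some schedule image of $\rho'$ gives $A$ mass greater than $\mu$. Follow that schedule by $\Phi$. By (8),

$$v_\mu\le v-\tfrac\theta2\min(v,b_0).$$

Letting $v\downarrow v_\mu$ shows that $v_\mu=0$.

Finally, let $\nu$ have log-odds density at most $K$. Applying (9) with $v=1/K$ gives a schedule image of $\rho$ that majorizes $\mu\nu+(1-\mu)\delta_o$. This society belongs to $\mathcal A(\rho)$ by Lemma 6. Letting $\mu\uparrow1$ gives $\nu\in\mathcal A(\rho)$. Societies with bounded density are weakly dense, which proves case 3. ∎

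### Proof of Corollary 3.1

The first rule satisfies Assumption 3(a) and is a replicator rule with $f(a)=a$.

For the next two, evaluate the cyclic sum at payoffs $b+u$, $b$, $b-u$ with small $u>0$. It equals $2\tanh(\beta u/2)-\tanh(\beta u)>0$ and $1$, respectively. Both rules are thus non-additive on every open interval. They are not replicator rules by (4), and $R=0$ by Proposition 1.

The last rule satisfies Assumption 3(a). With $A=e^{\beta a}$ and $B=e^{\beta b}$,

$$\psi(a;a,b)+\psi(b;b,a)=-\frac{(A-B)^2}{(2A+B)(A+2B)}.$$

Hence $R<0$ at every interior profile unless all payoffs agree. ∎

### Proof of Theorem 4

Relabel the strategies so that $1\in\mathcal Q$ and $k\notin\mathcal Q$. Suppose the rule is not a replicator rule. By Lemmas 1 and 4, for any $\delta,L>0$ the set $\mathcal S$ contains the map

$$y\mapsto\Big(\delta y_1+\log\frac{s^*}{1-s^*},\ \ \frac{y_2}{\delta}-L,\ \ y_3-L,\ \dots,\ y_d-L\Big).$$

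Take $\delta$ small and then $L$ large. The image of $K$ is then uniformly close to the profile $(s^*,0,\dots,0,1-s^*)$. Approximating this map on $K$ by a schedule proves statement 2.

For a replicator rule, take two profiles that differ by $\sum_{i\in\mathcal Q}e_i$ in $E$. Every schedule preserves this difference, so the ratio of their qualification odds always equals $e$. Their rates cannot both approach $s^*\in(0,1)$. ∎

### Proof of Corollary 5.1

Contract $\rho^\star$ by the linear factor $M^{-1/d}$. The resulting society has concentration $\Lambda_\rho(Mt)$, achieved on balls centered at the origin. By Theorem 5, it belongs to $\mathcal A_M(\rho)$, and no member of $\mathcal A_M(\rho)$ gives more mass to any ball of the same radius. For $\nu$ carried by $\Delta^\circ$,

$$\int|y-c|_2^2\,d\nu=\int_0^\infty2r\,\nu\big(|y-c|_2>r\big)\,dr .$$

The contracted rearrangement therefore minimizes the variance. The rearrangement of a Gaussian density is the isotropic Gaussian density with the same covariance determinant. This proves part 1.

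For part 2, a level set of $s$ in $\Delta^\circ$ has volume zero. Since $\Lambda_\rho(0)=0$, no member of $\mathcal A_M(\rho)$ gives it positive mass. Conversely, a society carried by $\partial\Delta$ has zero concentration and belongs to $\mathcal A_M(\rho)$. ∎

### Proof of Theorem 6

Assumption 3(b) holds. Otherwise $\psi$ would be analytic and additive on $I$, hence additive on $J$, and so a replicator rule.

Consider a continuous path of maps $(\Psi_t)_{0\le t\le t_1}$ starting at the identity. Call it *trackable* if the following holds for every compact $K\subset E$ and $\eta>0$. There are a schedule with payoffs in $I^k$, with partial maps $(\Phi_r)_{0\le r\le r_1}$, and a function $\theta:[0,r_1]\to[0,t_1]$ with $\theta(r_1)=t_1$, such that

$$\sup_r\,\sup_{z\in K}\,|\Phi_r(z)-\Psi_{\theta(r)}(z)|\le\eta .$$

By uniform continuity on compact sets, concatenations of trackable paths are trackable. So are paths that can be approximated, in the same sense, by trackable paths.

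Call a Lipschitz field trackable if its flow is trackable on every interval $[0,t_1]$. The splitting and Grönwall estimates in Lemma 1 are uniform on bounded time intervals. Trackable fields therefore form a convex cone that is closed under Lipschitz locally uniform limits and contains the constants. By (4) and permutations, it also contains $\pm X_{ij}$, where

$$X_{ij}=p_je_i-p_ie_j.$$

*Step 1: every translate of $\pm X_{ij}$ is trackable.* Suppose $\pm V$ are trackable and $V$ is bounded together with all its derivatives. Fix $b\in E$, $h>0$ and $t>0$, and repeat the following four moves $N$ times:

1. Translate by $hb$.
2. Run $V/h$ for time $t/N$.
3. Translate by $-hb$.
4. Run $-V/h$ for time $t/N$.

This path is trackable. As $N\to\infty$, it stays within $h|b|+o(1)$ of the flow of $(V(\cdot+hb)-V)/h$, after a change of time. Letting $h\to0$ shows that the directional derivative $\partial_bV$ is trackable. Replacing $b$ by $-b$ and iterating shows that all derivatives of $V$ are trackable with either sign.

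The field $X_{ij}$ is bounded and holomorphic on the tube $\max_l|\operatorname{Im}z_l|<\pi/4$. There is therefore $c>0$ such that, for $|b|<c$, the Taylor series of $X_{ij}(z+b_0+b)$ in $b$ converges uniformly in real $z$ and $b_0$. Trackability of $\pm X_{ij}(\cdot+b_0)$ thus implies that of $\pm X_{ij}(\cdot+b_0+b)$. Finitely many such steps reach any translate.

Since $F_W=\sum_{i<j}\psi(W_i;W_j)X_{ij}$, every field $F_W(\cdot-b)+b'$ with $b,b'\in E$ is trackable.

*Step 2: recentering.* Take a schedule $(\Phi_t)_{0\le t\le t_1}$ that ends within $\varepsilon/2$ of $\nu$, and put $\rho_t=(\Phi_t)_\#\rho$. Let $\bar p(t)$ interpolate linearly between the means of $\rho_0$ and $\rho_{t_1}$. It lies in $\Delta^\circ$ and within $\varepsilon/2$ of $\bar p$.

Consider the function

$$b\mapsto\int\log\Big(\sum_ip_ie^{b_i}\Big)\,d\rho_t(p)-\langle\bar p(t),b\rangle$$

on $E$. Its Hessian is positive definite. Its asymptotic slope in a direction $b\ne0$ is $\max_ib_i-\langle\bar p(t),b\rangle>0$. It therefore has a unique minimizer $b(t)$, characterized by

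$$\int\sigma\big(\Phi_t(z)+b(t)\big)\,d\rho(z)=\bar p(t).$$

By the implicit function theorem, $b(t)$ is continuous and piecewise $C^1$. Moreover, $b(0)=b(t_1)=0$.

The path $\Psi_t=\Phi_t+b(t)$ ends at $\Phi_{t_1}$ and produces the mean $\bar p(t)$. It is the flow of the time-dependent field

$$F_{W(t)}(\cdot-b(t))+\dot b(t).$$

Freezing this field on short time intervals and applying Step 1 shows that the path is trackable. Track it accurately on a compact set carrying nearly all of $\rho$. This proves the first claim.

*Step 3: small perturbations.* Write $W(\pi^*)=w^*\mathbf 1$. Payoffs are affine in the policy, so the policies $(1-\varepsilon)\pi^*+\varepsilon\pi$ realize every vector in $(I')^k$, where $I'=(1-\varepsilon)w^*+\varepsilon I$. By hypothesis, Assumption 3(b) holds on $I'$. Repeat the tracking argument with $I'$ in place of $I$. ∎

### Proof of Theorem 7

For part 1, perturb the targets to distinct interior points and apply Lemma 5.

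For part 2, a round of duration $\tau\le1$ is the time-one flow of $\tau F_W$. This field is determined by the array

$$\big(\tau\,\psi(W_i;W_{j_1},\dots,W_{j_m})\big)_{i,j_1,\dots,j_m},$$

which ranges over a bounded subset of $\mathbb R^{k^{m+1}}$. The fields have a common Lipschitz constant, and changing the array by $\zeta$ changes the field by $O(\zeta)$ uniformly on $E$. By Grönwall's inequality, changing all $T$ arrays by at most $\zeta$ changes the final map by at most $e^{C_1T}\zeta$, uniformly on $E$.

Choose a net of mesh less than $\delta e^{-C_1T}$ among the realizable arrays, allowing rounds of duration zero. This yields a fixed family of at most

$$N=\exp\big(C_2T(T+\log(1/\delta))\big)$$

schedules. Every schedule map $\Phi$ of at most $T$ rounds is uniformly within distance less than $\delta$ of some member $\Phi'$ of the family. In particular, $\Phi(p)\in B$ implies $\Phi'(p)\in B^\delta$.

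For each $\Phi'$, the latter event has probability at most $\Lambda_\rho(\lambda(B^\delta))$, as in the proof of Theorem 5. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$, none of the $N$ empirical frequencies exceeds this value by more than $\sqrt{\log(N/\eta)/(2n)}$. Substituting the value of $N$ gives the stated bound. ∎
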